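# HIGHER-ORDER SEMIDEFINITE RELAXATIONS FOR THE QUADRATIC ASSIGNMENT PROBLEM: MINIMAL FACES AND THE ORDER OF EXACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao, Karisch, Rendl and Wolkowicz found the minimal face of their semidefinite programming (SDP) relaxation of the quadratic assignment problem (QAP) from the barycenter of the lifted permutation matrices. Their gangster model is the first member of the Lasserre hierarchy for QAP. We extend their theorem to every order $k$. We give the rank, spectrum and null space of the barycenter, and a projected relaxation with independent equations that is strictly feasible together with its dual.

We then bound the order at which these relaxations become exact. For $n\ge4$ facilities, order $n-\lfloor\sqrt n\rfloor$ is exact for every quadratic objective. For large $n$, every order $k\le n-n^{5/6}\sqrt{\log n}$ fails for some convex quadratic objective. These objectives are of the general (Lawler) form, and are not claimed to be of trace form. For general objectives, the worst-case order of exactness is therefore $(1-o(1))n$, whereas it is $\lceil n/2\rceil$ for $n$ binary variables. A gap between the exponents $1/2$ and $5/6$ remains.

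**Keywords:** Quadratic assignment problem, semidefinite programming, facial reduction, Lasserre hierarchy, symmetric group.

**Contents**

1. INTRODUCTION
2. THE RELAXATION OF ORDER $k$
3. GEOMETRY of the RELAXATION
4. EXACTNESS OF THE RELAXATION
5. LIMITS OF THE RELAXATION

A. Notation

## 1 INTRODUCTION

The SDP relaxations of QAP in [22] can be strengthened by lifting products of more variables. We study the geometry of the resulting programs and the order that is needed to close the gap.

### 1.1 The Quadratic Assignment Problem

We identify $\sigma\in\mathfrak S_n$ with the permutation matrix $X$ having $X_{i\sigma(i)}=1$, and consider

$$(QAP)\qquad \mu^*:=\min_{\sigma\in\mathfrak S_n}q(\sigma),$$

where $q$ is a real polynomial of degree at most two in the entries of $X$. This is Lawler's general form. It includes the trace form $\operatorname{trace}(AXBX^T-2CX^T)$ of [22]. Throughout, $n\ge4$.

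### 1.2 Semidefinite Relaxations

Theorem 3.1 of [22] describes the barycenter of the lifted permutation matrices. Its rank is $(n-1)^2+1$, its nonzero eigenvalues are $2$ and $1/(n-1)$, and its range determines the minimal face. Section 4 of that paper derives the gangster model, a strictly feasible program with $n^3-2n^2+1$ independent equations. Relaxations of this kind are used in current exact solvers, see e.g. Hou, Nguyen and Toh [9]. Facial reduction for first-order relaxations of other binary programs is studied by Hu [10]. Chen and Soh [2] give sufficient conditions for exactness of the first-order relaxation with nonnegativity constraints.

The higher orders come from Lasserre's hierarchy [12]. Order $n-1$ is trivially exact for QAP, because $n-1$ assignments determine a permutation. Lower bounds of the form $\Omega(n)$ follow from work on graph isomorphism by Codenotti, Schoenebeck and Snook [4] and by O'Donnell, Wright, Wu and Zhou [16]. For quadratic forms on $\{-1,1\}^n$ the worst-case order is $\lceil n/2\rceil$, by Laurent [13] and Fawzi, Saunderson and Parrilo [6]. For QAP we know of no earlier lower bound with leading constant above $1/2$, and of no earlier upper bound $n-g(n)$ with $g$ unbounded.

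### 1.3 Goals

We consider three questions.

1. What are the barycenter and the minimal face at order $k$?
2. Which equations remain after projecting onto that face?
3. From which order on does the projected relaxation solve every QAP?

### 1.4 Main Results

Let $\mu_k$ be the value of the relaxation $(SDP_k)$ of Section 2. Let $N_k$ be the number of permutations with an increasing subsequence of length at least $n-k$.

**Theorem 1.1** *Let $1\le k\le n-1$.*

1. *The barycenter of order $k$ has rank $N_k$ and the spectrum (3.1), and its range determines the minimal face of $(SDP_k)$. The projection onto this face has $\binom{N_k+1}{2}-N_{2k}+1$ linearly independent equations. It satisfies Slater's condition, and so does its dual.*
2. *If $k\ge n-\lfloor\sqrt n\rfloor$, then $\mu_k=\mu^*$ for every quadratic $q$.*
3. *If $n$ is sufficiently large and $k\le n-n^{5/6}\sqrt{\log n}$, then $\mu_k<\mu^*$ for some convex quadratic $q$ of general form whose Hessian has rank $O(\log n)$.*

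For $k=1$, part 1 recovers the rank, spectrum, minimal face and constraint count of [22]. Its proof is short, given a basis theorem of Rhoades [18] and the quotient form of moment relaxations [14, 7]. The main contributions are parts 2 and 3. Together they show that the least order $k^*(n)$ that is exact for all quadratic objectives satisfies, for large $n$,

$$n-n^{5/6}\sqrt{\log n}\;<\;k^*(n)\;\le\;n-\lfloor\sqrt n\rfloor .$$

Part 3 is an existence result, and we do not estimate the size of the gap $\mu^*-\mu_k$.

### 1.5 Outline

Section 2 defines the relaxation. Sections 3, 4 and 5 prove the three parts of Theorem 1.1 in turn.

### 1.6 Preliminaries

A *matching* is a set $\alpha\subset[n]\times[n]$ with at most one cell in each row and column. The matchings with at most $d$ cells form the set $\mathcal M_d$. We regard $x_\alpha:=\prod_{(i,a)\in\alpha}X_{ia}$ as a function on $\mathfrak S_n$ and put

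$$V_d:=\operatorname{span}\{x_\alpha:\alpha\in\mathcal M_d\}.$$

The cone of sums of squares of functions in $V_k$ is denoted $\Sigma_k$.

For a partition $\lambda$ of $n$, we write $\chi^\lambda$ for the irreducible character, $f^\lambda$ for its degree, and $E_\lambda\subset\mathbb R^{\mathfrak S_n}$ for the isotypic component. The space $E_\lambda$ has dimension $(f^\lambda)^2$, and its orthogonal projector has entries $f^\lambda\chi^\lambda(\sigma^{-1}\tau)/n!$. Multiplication by the sign maps $E_\lambda$ onto $E_{\lambda'}$, where $\lambda'$ is the conjugate partition. For these facts, the branching rule and the hook formula, see [20]. Logarithms are natural.

## 2 THE RELAXATION OF ORDER $k$

We introduce a variable $y_\alpha$ for each matching $\alpha$, and set $y_\alpha:=0$ when $\alpha$ is not a matching. This convention is the gangster constraint. The *assignment equations of degree $d$* are

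$$(A_d)\qquad \sum_{b}y_{\alpha\cup\{(i,b)\}}=y_\alpha,\qquad \sum_{j}y_{\alpha\cup\{(j,a)\}}=y_\alpha\qquad(\alpha\in\mathcal M_{d-1},\ i,a\in[n]).$$

Writing $q=\sum_{\alpha\in\mathcal M_2}q_\alpha x_\alpha$, we define

$$(SDP_k)\qquad \mu_k:=\min\Big\{\sum_\alpha q_\alpha y_\alpha\;:\;y_\emptyset=1,\ \ (A_{2k}),\ \ Y:=(y_{\alpha\cup\beta})_{\alpha,\beta\in\mathcal M_k}\succeq0\Big\}.$$

For $k=1$ this is the gangster model $(QAP_{R2})$ of [22]. For $k\ge2$ it implies the nonnegativity constraints of $(QAP_{R3})$, since $y_\alpha=Y_{\alpha\alpha}$ for $|\alpha|\le k$.

We use the following result of Rhoades [18, Lemma 3.5, Theorem 3.12]. Let $I_n\subset\mathbb R[X]$ be the ideal generated by the row sums, the column sums, and the products of two variables (possibly equal) from one row or one column. Viennot's shadow construction assigns to each permutation $\sigma$ a matching with $n-\operatorname{lis}(\sigma)$ cells, where $\operatorname{lis}$ is the length of a longest increasing subsequence. The $n!$ corresponding monomials are the standard monomial basis of $\mathbb R[X]/I_n$ for a suitable term order.

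Let $\mathcal B_d$ be the set of these *shadow matchings* with at most $d$ cells. Then $|\mathcal B_d|=N_d$. A subset of a shadow matching is again one, because divisors of standard monomials are standard. The next lemma is a direct consequence of Rhoades's theorem. See [1] for related degree bounds.

**Lemma 2.1** *The functions $x_\beta$, $\beta\in\mathcal B_d$, form a basis of $V_d$. A vector $(y_\alpha)_{\alpha\in\mathcal M_d}$ satisfies $(A_d)$ if and only if $y_\alpha=L(x_\alpha)$ for a linear functional $L$ on $V_d$.*

**Proof.** Let $J_d$ be the span of the multiples, of degree at most $d$, of the following polynomials: $X_{ia}^2-X_{ia}$, the products of two distinct variables in a row or column, and the row and column sums minus one. These vanish on $\mathfrak S_n$, and their top-degree forms generate $I_n$. By induction on the degree, every polynomial of degree at most $d$ is congruent modulo $J_d$ to a combination of shadow monomials of degree at most $d$.

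In particular, the $n!$ shadow monomials span $\mathbb R^{\mathfrak S_n}$, so they are independent as functions. This proves the first claim. It also shows that a polynomial of degree at most $d$ that vanishes on $\mathfrak S_n$ lies in $J_d$.

If $y$ satisfies $(A_d)$, the functional that sends each monomial with support $\alpha$ to $y_\alpha$ annihilates $J_d$. It therefore descends to $V_d$. The converse is immediate. □

## 3 GEOMETRY of the RELAXATION

### 3.1 The Minimal Face

Let $Z$ be the $\mathcal M_k\times\mathfrak S_n$ matrix with entries $x_\alpha(\sigma)$. Define the $\mathcal M_k\times\mathcal B_k$ matrix $\hat V$ by $x_\alpha=\sum_\beta\hat V_{\alpha\beta}x_\beta$. We write $f^{\lambda/(n-j)}$ for the number of standard tableaux of skew shape $\lambda/(n-j)$. It is positive if $\lambda_1\ge n-j$, and zero otherwise.

**Theorem 3.1** *Let $1\le k\le n-1$, and let $\hat Y:=ZZ^T/n!$ be the barycenter of the lifted permutations. Then:*

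1. *$\hat Y_{\alpha\beta}=(n-|\alpha\cup\beta|)!/n!$ if $\alpha\cup\beta$ is a matching, and $\hat Y_{\alpha\beta}=0$ otherwise.*
2. *The rank of $\hat Y$ is $N_k$. Each $\lambda$ with $\lambda_1\ge n-k$ contributes the eigenvalue*
$$\vartheta_\lambda=\frac1{f^\lambda}\sum_{j=0}^k\frac{f^{\lambda/(n-j)}}{j!}\tag{3.1}$$
*with multiplicity $(f^\lambda)^2$. All other eigenvalues are zero.*
3. *The range of $\hat Y$ equals that of $\hat V$. The null space is spanned by the coefficient vectors of the equations $(A_k)$.*
4. *The smallest face of the semidefinite cone that contains all feasible $Y$ is $\{\hat VR\hat V^T:R\succeq0\}$.*

**Proof.** Part 1 counts the permutations that extend $\alpha\cup\beta$.

Let $\operatorname{fix}$ denote the number of fixed points. Then

$$(Z^TZ)_{\sigma\tau}=\sum_{j\le k}\binom{\operatorname{fix}(\sigma^{-1}\tau)}{j}.$$

The function $j!\binom{\operatorname{fix}}{j}$ is the character of the action on injective $j$-tuples. By the branching rule it equals $\sum_\lambda f^{\lambda/(n-j)}\chi^\lambda$. So $Z^TZ/n!$ acts on $E_\lambda$ as the scalar $\vartheta_\lambda$. The range of $Z^T$ is $V_k$, which has dimension $N_k$. This proves 2.

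The ranges of $Z$ and of $\hat V$ both consist of the vectors $(L(x_\alpha))_{\alpha\in\mathcal M_k}$. By Lemma 2.1, these are the solutions of $(A_k)$. This proves 3.

Every feasible $Y$ has entries $L(x_\alpha x_\beta)$ for a functional $L$ on $V_{2k}$. Hence $Y=\hat VR\hat V^T$, where $R$ is the principal submatrix of $Y$ indexed by $\mathcal B_k$. The feasible matrix $\hat Y$ lies in the relative interior of this face, by 3. This proves 4. □

The proof also recovers the known decomposition [5]

$$V_k=\bigoplus_{\lambda_1\ge n-k}E_\lambda,\tag{3.2}$$

which holds for $k=0$ as well.

**Example 3.1** *For $k=1$, (3.1) gives the eigenvalues $2$ and $1/(n-1)$ of [22]. For $k=2$, the shapes $(n)$, $(n-1,1)$, $(n-2,2)$ and $(n-2,1,1)$ give*

$$\frac52,\qquad\frac2{n-1},\qquad\frac1{n(n-3)},\qquad\frac1{(n-1)(n-2)}.$$

### 3.2 The Projected SDP Relaxation

Split each $\nu\in\mathcal B_{2k}$ into two disjoint sets $\nu',\nu''\in\mathcal B_k$, and call $\{\nu',\nu''\}$ a *pivot*. Expand $x_\alpha x_\beta=\sum_\nu c^\nu_{\alpha\beta}x_\nu$ and $q=\sum_\nu\bar q_\nu x_\nu$ in the shadow basis. The projected relaxation, in a symmetric matrix $R$ indexed by $\mathcal B_k$, is

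$$(P_k)\qquad\begin{array}{ll}\min&\sum_\nu\bar q_\nu R_{\nu'\nu''}\\ \text{s.t.}&R_{\alpha\beta}=\sum_\nu c^\nu_{\alpha\beta}R_{\nu'\nu''}\quad\text{for all non-pivots }\{\alpha,\beta\},\\&R_{\emptyset\emptyset}=1,\qquad R\succeq0.\end{array}$$

**Theorem 3.2** *The program $(P_k)$ is equivalent to $(SDP_k)$. Its $\binom{N_k+1}2-N_{2k}+1$ equations are linearly independent. Both $(P_k)$ and its dual are strictly feasible, and*

$$\mu_k=\max\{\mu:q-\mu\in\Sigma_k\}.\tag{3.3}$$

**Proof.** The non-pivot equations say exactly that $R_{\alpha\beta}=L(x_\alpha x_\beta)$, where $L$ is defined by $L(x_\nu):=R_{\nu'\nu''}$. The equivalence now follows from Lemma 2.1. Each equation contains an entry that occurs in no other, apart from $R_{\emptyset\emptyset}=1$, which is a nonzero equation on the pivots alone. So the equations are independent.

Averaging over $\mathfrak S_n$ gives the Gram matrix of a basis, which is a positive definite feasible point.

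Put $x:=(x_\beta)_{\beta\in\mathcal B_k}$. The dual maximizes $\mu$ subject to $q-\mu=x^TSx$ on $\mathfrak S_n$ and $S\succeq0$. We have $\hat V^T\hat V\succ0$, and

$$x^T\hat V^T\hat Vx=\sum_{\alpha\in\mathcal M_k}x_\alpha^2=\sum_{j\le k}\binom nj$$

is constant. Adding a large multiple of $\hat V^T\hat V$ to any symmetric matrix that represents $q$ therefore gives a strictly feasible dual point. Strong duality yields (3.3). □

For $k=1$ the number of equations is $n^3-2n^2+1$.

## 4 EXACTNESS OF THE RELAXATION

By (3.3), order $k$ is exact for all quadratic objectives if and only if every nonnegative function in $V_2$ lies in $\Sigma_k$. We adapt an idea from [6], where it is used for abelian groups. One splits a multiplication operator into two semidefinite parts and multiplies one of them by a character.

**Theorem 4.1** *Let $m:=\lfloor\sqrt n\rfloor$ and $k:=n-m$. Every nonnegative $q\in V_2$ lies in $\Sigma_k$.*

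**Proof.** Let $G$ be the diagonal matrix with entries $\sqrt{q(\sigma)}$, and let $Q$ be the orthogonal projector onto $GV_{k-2}$. Then

$$G^2=GQG+G(I-Q)G,$$

and both terms are positive semidefinite. The range of the first lies in $qV_{k-2}\subset V_k$. The second annihilates $V_{k-2}$, so its range lies in $V_{k-2}^\perp$. Decompose both terms into rank-one matrices and compare diagonals. This gives

$$q=\sum_ig_i^2+\sum_jh_j^2,\qquad g_i\in V_k,\quad h_j\in V_{k-2}^\perp .$$

By (3.2), $h_j$ has components only in spaces $E_\lambda$ with $\lambda_1\le m+1$. For these shapes, $\lambda'_1\ge n/(m+1)>m-1$, so $\lambda_1'\ge m$. Hence $\operatorname{sgn}\cdot h_j\in V_k$. Since $h_j^2=(\operatorname{sgn}\cdot h_j)^2$, the proof is complete. □

The cones $\Sigma_k$ increase with $k$, so part 2 of Theorem 1.1 follows.

## 5 LIMITS OF THE RELAXATION

We construct a closest vector problem over the permutations. Section 5.1 gives a quadratic function that is nonnegative on a lattice, together with a linear functional that separates it from all squares with sparse spectrum. Section 5.2 maps the permutations into the lattice. Section 5.3 shows that a sum of squares of low order would give squares with almost sparse spectrum.

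We write $e(x):=\exp(2\pi ix)$ and $|\cdot|$ for the Euclidean norm. All implied constants are absolute.

### 5.1 A Lattice Inequality and Sparse Squares

The first lemma is a standard averaging argument for lattices built from codes, see e.g. [15].

**Lemma 5.1** *For every large even $r$ there are a lattice $\Lambda\subset\mathbb Z^r$ of rank $r$ and a point $c\in\mathbb R^r$ with the following properties.*

a) *$\Lambda$ has a basis $b_1,\dots,b_r$ with entries at most $2r$ in absolute value, whose dual basis has entries at most $1$ in absolute value.*

b) *Every nonzero vector of the dual lattice $\Lambda^*$ is longer than $1/20$.*

c) *$F(t):=|t-c|^2-r^2/36$ is nonnegative on $\Lambda$.*

**Proof.** Choose a prime $p\in[r,2r]$ and a uniformly random matrix $G\in\{0,\dots,p-1\}^{r/2\times r/2}$. As dual bases of $\Lambda$ and $\Lambda^*$, take the columns of

$$\begin{bmatrix}pI&-G^T\\0&I\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}I/p&0\\G/p&I\end{bmatrix}.$$

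Then a) holds, and $p\Lambda^*=\{(x,y)\in\mathbb Z^r:y\equiv Gx \bmod p\}$.

A ball of radius $R$ has volume at most $(5R/\sqrt r)^r$. So the number of integer points of length at most $p/20$ is at most

$$\big(p/(4\sqrt r)+5/2\big)^r\le(\sqrt p/2)^r .$$

Each nonzero such point lies in $p\Lambda^*$ with probability at most $p^{-r/2}$. Hence b) holds for some $G$.

Finally, a ball of radius $r/6$ has volume less than $p^{r/2}=\det\Lambda$. The balls of this radius centered on $\Lambda$ therefore miss some point $c$. □

Let $\mathbb T:=\mathbb R^r/\Lambda^*$, with the distance induced by the maximum norm. Put $D:=\det\Lambda$ and $\delta:=r^{-3}$. For $u\in\ell^2(\Lambda)$, let $\hat u(\theta):=\sum_tu(t)e(\theta\cdot t)$, so that $\|u\|^2=D\int_{\mathbb T}|\hat u|^2$. We call $u$ *$s$-sparse* if $\hat u$ vanishes outside a union of $s$ cubes of half-width $\delta$.

The positivity proof in the next lemma uses equivalence classes in the manner of Grigoriev [8] and Schoenebeck [21]. Here the classes are defined by a random projection.

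**Lemma 5.2** *There is a constant $c_1>0$ such that, for large even $r$ and $s\le2^{c_1r}$, some function $\Xi:\Lambda\to\mathbb R$ satisfies:*

a) $\sum_t\Xi(t)F(t)\le-1$;

b) *$\sum_t\Xi(t)|u(t)|^2\ge0$ for every $s$-sparse $u$;*

c) $\sum_t|\Xi(t)|(1+|t-c|^4)\le r^{3r}$.

**Proof.** *The kernel.* Fix a smooth even real function $\psi$ supported in $[-\frac12,\frac12]$, with $\int\psi^2=1$. Then $\kappa_1:=\psi*\psi$ has the form $\kappa_1(x)=\mathbb E\,e(\zeta_0x)$, for a symmetric random variable $\zeta_0$ of finite variance. Put

$$C_0:=10^6\,\mathbb E\zeta_0^2,\qquad d:=\lfloor r/(144C_0)\rfloor,\qquad c_1:=1/(600C_0).$$

Thus $s\le2^{d/4}$. Let $\Gamma$ be a $d\times r$ matrix of independent $N(0,10^6)$ entries, and define

$$\kappa(\theta):=\mathbb E_\Gamma\prod_{l=1}^d\kappa_1((\Gamma\theta)_l).$$

Then $\kappa(\theta)=\mathbb E\,e(\theta\cdot\zeta)$ for a symmetric random vector $\zeta$ with covariance $C_0d\,I$. Therefore

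$$-\frac{\nabla^2\kappa}{4\pi^2}\le\frac{r^2}{144},\qquad\kappa(\theta)\ge1-r|\theta|^2.\tag{5.1}$$

With $\Delta:=1/100$, let

$$\Psi(t):=\int_{|\theta|\le\Delta}\kappa(\theta)\,e(\theta\cdot(t-c))\,d\theta .$$

This function is real, and $|\Psi|\le1$.

*The window.* Put $\rho:=r^{-2}$ and $\mathsf v:=(2\rho)^r$. Choose a smooth even function $\varphi_1$ with values in $[0,1]$ that is supported in $[-\rho,\rho]$, equals $1$ on $[-\rho+\delta,\rho-\delta]$, and has $\varphi_1''=O(\delta^{-2})$. Let $\varphi(\theta):=\prod_j\varphi_1(\theta_j)$, so that $\int\varphi\ge\mathsf v/4$. Define the real Schwartz function

$$W(t):=\int\varphi(\theta)\,e(-\theta\cdot(t-c))\,d\theta .$$

Poisson summation and Lemma 5.1 b) give

$$D\sum_{t\in\Lambda}W(t)^2e(\theta\cdot(t-c))=(\varphi*\varphi)(\theta)\qquad(|\theta|\le\Delta).\tag{5.2}$$

Differentiating at $0$, we get

$$D\sum_tW(t)^2(1+|t-c|^4)=\int\varphi^2+\int\frac{(\nabla^2\varphi)^2}{16\pi^4}=O(r^{14}\mathsf v).\tag{5.3}$$

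The support of $\varphi*\varphi$ lies in the ball $|\theta|\le2r^{-3/2}$, where $\kappa\ge1/2$. Apply $-\nabla^2/(4\pi^2)-r^2/36$ to (5.2), multiply by $\kappa$, and integrate by parts. By (5.1),

$$D\sum_tW^2\Psi F=\int(\varphi*\varphi)\Big(-\frac{\nabla^2\kappa}{4\pi^2}-\frac{r^2}{36}\kappa\Big)\le-\frac{r^2}{144}\cdot\frac{\mathsf v^2}{16}.$$

Now set

$$\eta:=3s^32^{-d}\mathsf v,\qquad\Xi:=D\mathsf v^{-2}W^2(\Psi+\eta).$$

Then $\sum\Xi F\le-r^2/2304+O(2^{-d/4}r^{14})$, which proves a). Part c) follows from (5.3).

*Positivity.* Let $u$ be $s$-sparse and put $g:=Wu$. Then $\hat g$ is supported in a union $\Omega$ of $s$ cubes of half-width $\rho+\delta$, of total volume at most $3s\mathsf v$. To prove b), we must show that $\sum\Psi|g|^2\ge-\eta\|g\|^2$.

If $\xi-\xi'\in\mathbb T$ has a representative $\theta$ with $|\theta|\le\Delta$, this representative is unique, and we put

$$K_\Gamma(\xi,\xi'):=e(-\theta\cdot c)\prod_l\kappa_1((\Gamma\theta)_l).$$

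Otherwise we put $K_\Gamma(\xi,\xi'):=0$. By Parseval's identity,

$$\sum_t\Psi(t)|g(t)|^2=\mathbb E_\Gamma\;D\iint_{\Omega\times\Omega}K_\Gamma(\xi,\xi')\,\hat g(\xi)\overline{\hat g(\xi')}\,d\xi\,d\xi'.\tag{5.4}$$

Call $\Gamma$ *bad* if $\|\Gamma\theta\|_\infty\le1$ for some $\theta$ with $\Delta<|\theta|\le2\Delta$ that represents a difference of two points of $\Omega$.

Fix an ordered pair of cubes and a vector $\theta^0$ in this shell that represents a difference of their points. By Lemma 5.1 b), every other such vector $\theta$ satisfies $\|\theta-\theta^0\|_\infty\le8\rho$. A row $y$ of $\Gamma$ with $|y\cdot\theta|\le1$ must then have $|y\cdot\theta^0|\le2$ or $8\rho\|y\|_1\ge1$. These events have probabilities less than $0.16$ and $O(1/r)$, respectively. Since the rows are independent, $\Gamma$ is bad with probability at most $s^22^{-d}$.

As $|K_\Gamma|\le1$, the Cauchy–Schwarz inequality shows that the bad matrices contribute at least $-s^22^{-d}\cdot3s\mathsf v\|g\|^2=-\eta\|g\|^2$ to (5.4).

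It remains to show that $K_\Gamma$ is positive semidefinite on $\Omega$ when $\Gamma$ is not bad. It suffices to consider finitely many points $\xi_1,\dots,\xi_N$, since the integral inequality then follows by sampling. Let $\theta_{ij}$ be the representative of $\xi_i-\xi_j$ of length at most $\Delta$, when it exists. On $[N]\times[-\frac12,\frac12]^d$ define

$$(i,a)\sim(j,b)\quad\Longleftrightarrow\quad\theta_{ij}\text{ exists and }a-b=\Gamma\theta_{ij}.$$

If $(i,a)\sim(j,b)\sim(l,a')$, then $\theta:=\theta_{ij}+\theta_{jl}$ satisfies $|\theta|\le2\Delta$ and $\|\Gamma\theta\|_\infty=\|a-a'\|_\infty\le1$. Because $\Gamma$ is not bad, $|\theta|\le\Delta$, and so $\theta=\theta_{il}$. Thus $\sim$ is an equivalence relation with finite classes, and the vectors $\theta_{ij}$ are additive within a class.

Put $\psi_d(a):=\prod_l\psi(a_l)$. For $x\in\mathbb C^N$ we have

$$\sum_{i,j}x_i\bar x_jK_\Gamma(\xi_i,\xi_j)=\sum_i\int G(i,a)\,da,\qquad G(i,a):=x_i\psi_d(a)\sum_{(j,b)\sim(i,a)}\bar x_j\psi_d(b)\,e(-\theta_{ij}\cdot c).$$

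The relation is given by translations, which preserve measure. We may therefore replace $G$ in the integral by its average over each class. If $l$ is an index occurring in a class, the sum of $G$ over that class is

$$\Big|\sum_{(i,a)}x_i\psi_d(a)\,e(-\theta_{il}\cdot c)\Big|^2\ge0 .$$

This proves b). □

### 5.2 The Choice of Weights

From now on $n$ is large, $s:=n^{10}$, and $r$ is the least even integer with $s\le2^{c_1r}$. Thus $r=\Theta(\log n)$. We shall choose weights $w_{ia}\in\Lambda$ and put

$$\ell(\sigma):=\sum_iw_{i\sigma(i)} .$$

This is a linear function of $X$.

A *hexagon* consists of distinct rows $i_1,i_2,i_3$ and distinct columns $a_1,a_2,a_3$. Its *value* is $\sum_{l=1}^3(w_{i_la_{l+1}}-w_{i_la_l})$, with indices modulo $3$. A set $\Theta\subset\mathbb T$ is *separated* if it consists of $s$ points at mutual distances at least $\delta$. For such a set, put

$$\hat\Theta(v):=\frac1s\sum_{\theta\in\Theta}e(\theta\cdot v).$$

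The next proof uses Maurey's sampling method, as in the study of random Fourier matrices and list decoding [19, 3].

**Lemma 5.3** *There are weights with $|w_{ia}|\le n^{11}$ such that the following holds. For every separated $\Theta$, and every family of hexagons with pairwise disjoint row sets and values $v_1,v_2,\dots$,*

$$\sum_j|\hat\Theta(v_j)|=O(\sqrt n\log n).$$

**Proof.** Put $M:=sr^4$. Choose the weights independently, with independent uniform coordinates in $\{0,\dots,M-1\}$ with respect to $b_1,\dots,b_r$. The bound on $|w_{ia}|$ follows from Lemma 5.1 a). Hexagons with disjoint row sets have independent values with a common distribution. Let $v$ denote a random vector with this distribution.

If $\theta$ has distance at least $\delta$ from $0$ in $\mathbb T$, then by Lemma 5.1 a) some $\theta\cdot b_j$ has distance at least $\delta/r$ from $\mathbb Z$. Summing a geometric series gives $|\mathbb E\,e(\theta\cdot v)|\le r/(2M\delta)\le1/s$. Hence

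$$\mathbb E_v|\hat\Theta(v)|^2\le2/s\qquad\text{for every separated }\Theta.\tag{5.5}$$

Let $\mathcal N\subset\mathbb T$ consist of the $n^{12r}$ points with $\theta\cdot b_j\in n^{-12}\mathbb Z$ for all $j$. Any $\theta$ can be rounded to $\mathcal N$ so that $e(\theta\cdot v)$ changes by at most $6\pi Mr\,n^{-12}\le1/n$, for every possible $v$.

For $1\le J\le n$, put $\tau_J:=C\log n/\sqrt J$, where $C$ is a large constant. Fix $J$ with $\tau:=\tau_J\le1$, and let $K:=\lceil2400\,\tau^{-2}\log n\rceil$. To a tuple $(\theta_1,\dots,\theta_K)\in\mathcal N^K$ associate

$$A(v):=\frac1K\sum_le(\theta_l\cdot v).$$

Call the tuple *admissible* if $\Pr_v(|A(v)|\ge\tau/2)\le n^{-7}$. This property does not depend on the chosen weights.

Consider the event that some admissible tuple has $|A|\ge\tau/2$ at the values of $J$ hexagons with disjoint row sets. Its probability is at most

$$n^{12rK}\,n^{6J}\,n^{-7J}\le n^{-J/2},$$

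because $12rK\le J/2$ when $C$ is large. The sum over the relevant $J$ is less than $1$. Fix weights for which none of these events occurs.

Suppose now that $\Theta$ is separated, and that $|\hat\Theta(v_j)|\ge\tau$ for $J$ hexagons with disjoint row sets. Draw $K$ independent uniform points of $\Theta$ and round them to $\mathcal N$. By Hoeffding's inequality, each fixed possible value $v$ satisfies

$$\Pr\big(|A(v)-\hat\Theta(v)|>\tau/4\big)\le4\exp(-K\tau^2/256)\le n^{-8}.$$

By (5.5), $\Pr_v(|\hat\Theta(v)|\ge\tau/4)\le n^{-8}$. Markov's inequality now shows that the tuple is admissible with probability at least $1-2/n$. With probability at least $1-n^{-7}$, it also has $|A(v_j)|\ge\tau/2$ for all $J$ hexagons. This contradicts the choice of the weights.

So the $J$-th largest of the numbers $|\hat\Theta(v_j)|$ is at most $\tau_J$. This holds trivially when $\tau_J>1$. Summing over $J$ completes the proof. □

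### 5.3 Detecting Low Order with 3-Cycles

Put

$$m:=\lceil n^{5/6}\sqrt{\log n}\rceil,\qquad k:=n-m,\qquad h:=\lfloor n/12\rfloor,\qquad\varepsilon:=(m/n)^3/10 .$$

Then $\varepsilon h=\Theta(\sqrt n\log^{3/2}n)$ and $\varepsilon^2h=\Theta(\log^3n)$. For a function $g$ on $\mathfrak S_n$, we write $\|g\|^2:=\mathbb E_\sigma|g(\sigma)|^2$.

We test $g$ with random phases, in the spirit of randomized quantum measurements [11]. Let $\omega=(\sigma,\gamma,z)$ consist of three independent parts:

- a uniform permutation $\sigma$;
- a uniform sequence $\gamma_1,\dots,\gamma_h$ of disjoint 3-cycles;
- independent uniform unit complex numbers $z_{jy}$, for $j\in[h]$ and $y\in\mathbb Z_3$.

Define

$$\Phi_\omega(g):=3^{-h/2}\sum_{y\in\mathbb Z_3^h}g(\sigma\gamma_1^{y_1}\cdots\gamma_h^{y_h})\prod_jz_{jy_j},\qquad S(z):=\sum_{j=1}^h\sum_{y\in\mathbb Z_3}\operatorname{Re}\big(z_{j,y+1}\bar z_{jy}\big).$$

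Orthogonality of the products of phases gives

$$\mathbb E_\omega|\Phi_\omega(g)|^2=\|g\|^2\qquad\text{for every }g.\tag{5.6}$$

For $g\in V_k$, almost all of this mass lies where $S$ is large.

**Lemma 5.4** *There is a number $\eta_0=\exp(-\Omega(\log^3n))$ such that every $g\in V_k$ satisfies*

$$\mathbb E_\omega\big[|\Phi_\omega(g)|^2\,\mathbf 1\{S(z)<\varepsilon h/4\}\big]\le\eta_0\|g\|^2 .$$

**Proof.** Let $\beta:=c_2\varepsilon$, where $c_2>0$ is a small constant, and let $S_1$ be the term $j=1$ of $S$. By symmetry, $\mathbb E[e^{-\beta S_1}z_{1y}\bar z_{1y'}]$ takes one real value $a$ for $y=y'$ and one real value $-b$ for $y\ne y'$. Expanding the exponential gives

$$a=1+O(\beta^2),\qquad 2b=\beta+O(\beta^2).$$

For a 3-cycle $\pi$, put $T(\pi):=a-b(\pi+\pi^{-1})$. In every unitary representation, $0\preceq T(\pi)\preceq e^{2\beta}I$. If $c_2$ is small enough, then also $0<a-2b\varepsilon\le e^{-\beta\varepsilon/2}$.

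Let permutations act on functions by right translation. Averaging over $z$ and $\sigma$, we find

$$\mathbb E_\omega\big[e^{-\beta S}|\Phi_\omega(g)|^2\big]=\mathbb E_\gamma\big\langle T(\gamma_1)\cdots T(\gamma_h)g,\,g\big\rangle.\tag{5.7}$$

The averaged operator is central. It acts on $E_\lambda$ as the scalar $p_h$, where

$$p_j:=\chi^\lambda\big(T(\gamma_1)\cdots T(\gamma_j)\big)/f^\lambda$$

does not depend on the choice of the disjoint cycles. By (3.2), we need only bound $p_h$ when $\lambda_1\ge m$.

Fix $\gamma_1,\dots,\gamma_{j-1}$. Let $U$ be the set of points that they all fix, so that $|U|\ge3n/4$. In the definition of $p_j$, we may replace $T(\gamma_j)$ by its average $\bar T$ over the 3-cycles of $U$. On an irreducible representation $\nu$ of $\mathfrak S_U$, this average acts as $a-2b\,x(\nu)$, where

$$x(\nu)=\frac{\sum_{(i,l)\in\nu}(l-i)^2-\binom{|U|}2}{|U|(|U|-1)(|U|-2)/3}.$$

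This classical formula follows by summing the squares of the Jucys–Murphy elements, whose eigenvalues are the contents $l-i$ [17]. If $\nu_1\ge m/2$, the first row alone gives

$$x(\nu)\ge\frac{(m/2-1)^3-3n^2/2}{n^3}\ge\varepsilon .$$

Let $P$ be the fraction of the dimension of $\lambda$ occupied by constituents $\nu$ with $\nu_1<m/2$. The product $T(\gamma_1)\cdots T(\gamma_{j-1})$ is positive semidefinite and has norm at most $e^{2\beta(j-1)}$. Therefore

$$p_j\le e^{-\beta\varepsilon/2}p_{j-1}+e^{2\beta j}P.\tag{5.8}$$

To bound $P$, take a uniform standard tableau of shape $\lambda$ and delete its $n-|U|\le n/4$ largest entries, one at a time. By the branching rule, $P$ is the probability that the remaining first row is shorter than $m/2$.

Suppose the current shape $\nu$ has $N\ge3n/4$ cells and $\nu_1>\nu_2$. By the hook formula, the next deletion occurs in the first row with probability $N^{-1}\prod H/(H-1)$. Here $H$ runs over the hook lengths of the first $\nu_1-1$ cells of that row. These are distinct integers, each at least $2$, so the product is at most $\nu_1$. If $\nu_1=\nu_2$, the probability is zero. In either case it is at most $4\lambda_1/(3n)$.

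The number $B$ of deletions from the first row thus satisfies $\mathbb E\,2^B\le e^{\lambda_1/3}$. Hence

$$P\le\Pr(B\ge\lambda_1/2)\le e^{\lambda_1/3}2^{-\lambda_1/2}\le e^{-m/100}.$$

Since $p_0=1$ and $\beta h=o(m)$, the recursion (5.8) gives $p_h\le2e^{-\beta\varepsilon h/2}$. Finally, $\mathbf 1\{S<\varepsilon h/4\}\le e^{\beta\varepsilon h/4}e^{-\beta S}$. By (5.7), the lemma holds with $\eta_0:=2e^{-\beta\varepsilon h/4}$. □

### 5.4 The Lower Bound

For $t_0\in\Lambda$, put

$$q_{t_0}(\sigma):=F(\ell(\sigma)+t_0).$$

This function is nonnegative on $\mathfrak S_n$. It is a convex quadratic function of $X$ whose Hessian has rank at most $r=O(\log n)$.

**Theorem 5.1** *For all sufficiently large $n$, with $k=n-\lceil n^{5/6}\sqrt{\log n}\rceil$ and the weights of Lemma 5.3, there is $t_0\in\Lambda$ such that $q_{t_0}\notin\Sigma_k$.*

**Proof.** Put $H:=r^{2r}$, so that $|\ell(\sigma)|\le n^{12}\le H$. Let

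$$\mathcal Z:=\{t_0\in\Lambda:|t_0-c|\le2H\}.$$

Then $|\mathcal Z|\le(4H+1)^r$, and $q_{t_0}\le9H^2$ for $t_0\in\mathcal Z$. Suppose that each of these functions can be written as $q_{t_0}=\sum_gg^2$ with $g\in V_k$.

For every $t_0\in\mathcal Z$, every $g$ in its decomposition and every $\omega$, define a finitely supported function on $\Lambda$ by

$$u(t):=\Phi_\omega\big(g\cdot\mathbf 1\{\ell+t_0=t\}\big).$$

With $\Xi$ from Lemma 5.2, we estimate

$$\mathcal E:=\sum_{t_0\in\mathcal Z}\sum_g\mathbb E_\omega\sum_t\Xi(t)|u(t)|^2$$

in two ways.

*Upper bound.* By (5.6),

$$\sum_{t_0}\sum_g\mathbb E_\omega|u(t)|^2=F(t)\Pr_\sigma\big(t-\ell(\sigma)\in\mathcal Z\big).$$

The probability equals $1$ when $|t-c|\le H$. Parts a) and c) of Lemma 5.2 give

$$\mathcal E\le-1+r^{3r}H^{-2}\le-1/2 .$$

*Lower bound.* Put $v_j(y):=\ell(\sigma\gamma_j^y)-\ell(\sigma)$. Since the cycles are disjoint,

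$$\ell(\sigma\gamma_1^{y_1}\cdots\gamma_h^{y_h})=\ell(\sigma)+\sum_jv_j(y_j).$$

For $\theta\in\mathbb T$, let $z^\theta_{jy}:=z_{jy}\,e(\theta\cdot v_j(y))$ and $\omega^\theta:=(\sigma,\gamma,z^\theta)$. For fixed $\theta$, the triple $\omega^\theta$ has the same distribution as $\omega$. Moreover,

$$|\hat u(\theta)|=|\Phi_{\omega^\theta}(g)|.\tag{5.9}$$

Consider the set

$$\Omega(\omega):=\{\theta\in\mathbb T:S(z^\theta)\ge\varepsilon h/4\}.$$

If it contained a separated set $\Theta$, averaging over $\Theta$ would give

$$\frac{\varepsilon h}4\le\sum_{y\in\mathbb Z_3}\sum_{j=1}^h\big|\hat\Theta\big(v_j(y+1)-v_j(y)\big)\big|.$$

For fixed $y$, the arguments on the right are the values of hexagons with disjoint row sets. By Lemma 5.3, the right side is $O(\sqrt n\log n)$. The left side has order $\sqrt n\log^{3/2}n$, which is a contradiction. So a maximal subset of $\Omega(\omega)$ with mutual distances at least $\delta$ has fewer than $s$ points. The cubes of half-width $\delta$ around these points cover $\Omega(\omega)$.

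Write $u=u'+u''$, where the Fourier transform of $u'$ is $\hat u\cdot\mathbf 1_{\Omega(\omega)}$. Then $u'$ is $s$-sparse and $\|u'\|\le\|u\|$. By (5.6), $\mathbb E_\omega\|u\|^2=\|g\|^2$. By Parseval's identity, (5.9) and Lemma 5.4,

$$\mathbb E_\omega\|u''\|^2\le\eta_0\|g\|^2 .$$

Parts b) and c) of Lemma 5.2 give

$$\sum_t\Xi(t)|u(t)|^2\ge\sum_t\Xi(t)\big(|u(t)|^2-|u'(t)|^2\big)\ge-2r^{3r}\|u\|\,\|u''\|.$$

We take expectations, apply the Cauchy–Schwarz inequality, and use $\sum_g\|g\|^2\le9H^2$ for each $t_0$. This yields

$$\mathcal E\ge-18\,r^{3r}H^2|\mathcal Z|\sqrt{\eta_0}\ge-\exp\big(O(\log^2n\,\log\log n)-\Omega(\log^3n)\big).$$

The right side tends to $0$, contradicting $\mathcal E\le-1/2$. □

For this objective, (3.3) gives $\mu_k<0\le\mu^*$. The same then holds at every lower order. This proves part 3 of Theorem 1.1.

Two questions remain open. One is the true order of $n-k^*(n)$, which lies between $\sqrt n$ and $n^{5/6}\sqrt{\log n}$. The other is whether the lower bound also holds for objectives of trace form.

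## A Notation

- $\mathcal M_d$, $\mathcal B_d$: the matchings and the shadow matchings with at most $d$ cells
- $V_d$, $N_d$: the functions of degree at most $d$ on $\mathfrak S_n$, and the dimension of this space
- $\Sigma_k$: the sums of squares of functions in $V_k$
- $E_\lambda$, $\chi^\lambda$, $f^\lambda$: the isotypic component, character and degree belonging to $\lambda$
- $\hat Y$, $\hat V$: the barycenter and a basis matrix of its range, Section 3.1
- $\Lambda$, $F$, $\mathbb T$, $\Xi$: the lattice, quadratic function, dual torus and separating functional, Section 5.1
- $\ell$: the linear map from permutations to $\Lambda$, Section 5.2
- $\Phi_\omega$, $S$: the random test and its statistic, Section 5.3
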